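# Relating Reinforcement Learning to Classification without an Optimal Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and Zadrozny (2005) write the regret of a policy as a sum of classification regrets, on problems whose labels come from an optimal policy. We show how to do without the optimal policy. Suppose a learner can draw a state from a restart distribution and run two episodes from it. If the transitions have low rank or bounded density, the learner can compete with every policy in a given class that the restart distribution covers. The number of episodes is nearly linear in the VC dimension of the class and polynomial in the other parameters. No class of value functions, models or features is needed, and the policy class need not be realizable or complete. The method replaces the optimal policy by a signed mixture of the learner's own earlier policies.

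We also prove that some condition on the transitions is necessary. Without one, superpolynomially many samples are required even with a generative model, a restart distribution that covers all policies, and an optimal policy that reads a single input feature.

## 1. Introduction

**Motivation.** A good policy can be much simpler than its value function or its environment. One would therefore like to assume only that good actions are predictable, and to pay only for the complexity of predicting them.

Langford and Zadrozny (2005) showed that $T$ classification problems suffice for a task with horizon $T$. Their labels, however, are rewards earned by following an optimal policy, so someone must already know how to solve the task. A generative model can replace this teacher through trajectory trees (Kearns et al., 2000), at a cost exponential in $T$. Restart distributions give polynomial guarantees (Kakade & Langford, 2002; Bagnell et al., 2004), but only if the class can also represent the best response to the learner's own imperfect later choices. We remove that requirement.

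**A Simple Identity.** The telescoping argument of Langford and Zadrozny does not need the teacher to be optimal. Let $\eta$ denote the expected sum of rewards. For any teacher $\sigma$ and any policy $\pi$,

$$\eta(\sigma)-\eta(\pi)=\sum_{t}\big(\text{regret of the $t$th classifier of $\pi$ against $\sigma$}\big).$$

We can add these identities over several teachers, using any weights that sum to one. The weights may be negative, so a mixture of poor policies can have a higher value than any of them. If $\pi$ has no regret against a mixture, then $\pi$ has the mixture's value.

Three questions remain:

1. How can we check that $\pi$ has no regret against a mixture without running $\pi$?
2. Why should a few teachers be enough for a whole class of policies?
3. What stops errors from multiplying over the $T$ steps?

**Results.** Section 2 answers these questions. Two episodes from the same restart state give an unbiased estimate of the squared conditional regret of all policies at once. A policy that earlier teachers fail to explain supplies a new direction in the space of value functions. This can happen only polynomially often when the environment has small *width*, a quantity bounded both by the rank of the transitions and by their density. Errors add across steps because one mixture is fitted to all steps together. The resulting bound (Theorem 2.7) concerns samples, and the algorithm is not computationally efficient.

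Section 3 shows that the dependence on width cannot be removed. With unbounded width, $2^{\Omega(T^{1/3})}$ samples are needed even if the class contains a policy that is optimal at every state. If that policy is only optimal from the start and the output must belong to the class, the bound becomes $2^{\Omega(T)}$.

### 1.1. Past Work

Krishnamurthy et al. (2025) give the closest result. They combine a restart distribution with a simulator that can return to any visited state, and learn an arbitrary policy class with polynomially many samples. Their environment must be a Block MDP, and their restart distribution must dominate every transition. They leave open the extension to low-rank MDPs and the weakening of domination to ordinary coverage. Theorem 2.7 gives both extensions, needs coverage of only one policy, and uses weaker access. Theorem 3.1 shows that ordinary coverage alone is insufficient.

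Known lower bounds, for algorithms that output a member of the class, explain our access model. A generative model without a restart distribution needs $2^{\Omega(T)}$ samples in Block MDPs (Krishnamurthy et al., 2025). A restart distribution with *one* episode per state needs $2^{\Omega(\sqrt T)}$, even if the class is realizable and the distribution dominates all transitions (Li, 2026). Both families have constant width, so the second episode makes a superpolynomial difference. With ordinary episodes alone, the cost is exponential in the rank (Sekhari et al., 2021).

Mhammedi et al. (2024) obtain polynomial bounds from a simulator when given a class containing the optimal value function. We are given no such class.

Several of our tools are borrowed. The telescoping identity also appears in Kakade and Langford (2002). Estimating a squared residual from two samples is due to Baird (1995). Our score has the form used in Bellman-consistent pessimism (Xie et al., 2021), and Lemma 2.6 is a variant of the elliptical potential argument (Dani et al., 2008). Describing states by the outcomes of tests goes back to Angluin (1987), and underlies predictive state representations (Singh et al., 2004) and query algorithms for low-rank models (Liu & Moitra, 2025). Dabney et al. (2021) learn representations from the values of past policies.

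## 2. Replacing the Teacher by a Signed Mixture

### 2.1. Definitions

At each time $t=1,\dots,T$ the process is in a state $x_t$, one of $A$ actions is taken, and a reward and next state are drawn. The state may be the whole history, so this is no restriction on the process. States include the time, and we take them to be countable to avoid questions of measurability. Rewards are nonnegative and sum to at most 1 along any trajectory from any state. We add a dummy state $x_0$, where every action gives no reward and draws $x_1$ from the start distribution.

Let $Q_t^\pi(x,a)$ be the expected remaining reward from taking $a$ at $x$ and then following $\pi$. Thus $Q^\pi_0\equiv\eta(\pi)$. The regret of $\pi$ is $\rho(\pi)=\eta(\pi^*)-\eta(\pi)$, where $\pi^*$ is an optimal policy.

The learner is given a class $\Pi$ of deterministic policies. We say $\Pi$ has *dimension* $d$ if, for each time, the sets $\{(x,a):\pi(x)=a\}$ with $\pi\in\Pi$ have VC dimension at most $d$. With two actions this is the usual VC dimension of the classifiers. For a finite class we may take $d\le\log_2|\Pi|$.

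**Definition 2.1** *(Paired Restarts) There is a distribution $\mu_t$ on the states at each time $t$, with $\mu_0$ concentrated on $x_0$. The learner may draw $x\sim\mu_t$ and run two independent episodes from $x$.*

Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the $L^2$ inner product and norm when $x\sim\mu_t$ and $a$ is uniform. For $0\le t<T$, the *conditional regret* of $\pi$ against a teacher $\sigma$ is the function

$$g_t^{\sigma,\pi}(x,a)=E\big[\,Q^\sigma_{t+1}(y,\sigma(y))-Q^\sigma_{t+1}(y,\pi(y))\,\big],$$

where $y$ is the state that follows $(x,a)$. For $\sigma=\pi^*$, its average over the trajectories of $\pi$ is the reward-sensitive classification regret of Langford and Zadrozny.

**Definition 2.2** *(Coverage) A policy $\pi$ is $C$-covered if, for each $t<T$ and each linear combination $g$ of the functions $g_t^{\sigma,\pi}$ with $\sigma\in\Pi$,*

$$\big(E_\pi\, g(x_t,a_t)\big)^2\le CA\,\|g\|_t^2 .$$

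By Jensen's inequality this follows from the usual condition $\Pr_\pi(x_t=x)\le C\mu_t(x)$.

**Definition 2.3** *(Width) The environment has width at most $\chi$ for $\Pi$ if the following holds for every $t<T$ and every distribution $\nu$ on state-action pairs at time $t$. There is a linear map $G$ from a Hilbert space into $L^2(\nu)$, with squared Hilbert–Schmidt norm at most $\chi$, such that every difference $Q_t^\pi-Q_t^{\pi'}$ with $\pi,\pi'\in\Pi$ equals $Gv$ for some $\|v\|\le1$.*

The Appendix shows that the width is at most the rank of the transition kernel. It is also at most $B$ if all transitions at each time have density at most $B$ with respect to some distribution. The learner need not know the factorization or that distribution.

### 2.2. The Reduction

**Preparation.** The algorithm keeps a list $\pi_0,\dots,\pi_{k-1}$ of policies from $\Pi$, which serve as teachers. The allowed mixtures are

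$$W_k=\Big\{w\in\mathbb R^k:\ \sum_{i=0}^{k-1}w_i=1,\ \ \sum_{i=1}^{k-1}w_i^2\le1\Big\}.$$

For a candidate $\pi$ and a parameter $\Lambda>0$, define

$$F_k(\pi,w)=\sum_i w_i\,\eta(\pi_i)+\Lambda\sum_{t=0}^{T-1}\Big\|\sum_i w_i\,g_t^{\pi_i,\pi}\Big\|_t^2. \tag{1}$$

The first term is the value of the mixture. The second penalizes conditional regret of either sign.

Expanding the square leaves the inner products $\langle g_t^{\pi_i,\pi},g_t^{\pi_j,\pi}\rangle_t$. A *training example* for $(t,i,j)$ uses one paired restart. Draw $x\sim\mu_t$ and a uniform action $a$. In the first episode take $a$, observe $y$, take a uniform action $b$, and then follow $\pi_i$. Let $R$ be the reward collected from time $t+1$ on. In the second episode take the same $a$ and obtain $y',b',R'$ independently, using $\pi_j$. Set

$$Z(\pi)=A^2RR'\,\big(\mathbf 1[\pi_i(y)=b]-\mathbf 1[\pi(y)=b]\big)\big(\mathbf 1[\pi_j(y')=b']-\mathbf 1[\pi(y')=b']\big).$$

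Given $(x,a)$, this is a product of two independent factors with means $g_t^{\pi_i,\pi}(x,a)$ and $g_t^{\pi_j,\pi}(x,a)$. Hence

$$E\,Z(\pi)=\langle g_t^{\pi_i,\pi},g_t^{\pi_j,\pi}\rangle_t\quad\text{for every }\pi. \tag{2}$$

The candidate enters only through its predictions at $y$ and $y'$.

**Algorithm.** The parameters are $\Lambda$, $K$ and $n$. Whenever a policy joins the list, estimate its value from $n$ ordinary episodes. Start with any $\pi_0\in\Pi$. For $k=1,\dots,K$:

1. For each $t<T$ and $i\le k-1$, draw $n$ training examples for $(t,i,k-1)$.
2. Form $\hat F_k$ from (1) by replacing values and inner products with their sample means.
3. Append a policy $\pi_k\in\Pi$ that maximizes the score $\hat S_k(\pi)=\min_{w\in W_k}\hat F_k(\pi,w)$.

Output the listed policy $\hat\pi$ with the largest estimated value.

**Discussion.** A policy can score highly because it matches a valuable mixture, or because no mixture explains it. In the first case it is a candidate for the output, and in the second it is a useful new teacher. The score is computed for whole policies, so an early classifier is judged together with the mistakes of the later ones.

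### 2.3. Analysis

The first lemma says that a covered policy is never badly underrated, whatever the list contains.

**Lemma 2.4** *(Signed Regret Decomposition) If $\sum_i w_i=1$, then for every policy $\pi$,*

$$\sum_i w_i\,\eta(\pi_i)-\eta(\pi)=\sum_{t=0}^{T-1}E_\pi\sum_i w_i\,g_t^{\pi_i,\pi}(x_t,a_t).$$

*If $\pi$ is $C$-covered, then $F_k(\pi,w)\ge\eta(\pi)-CAT/(4\Lambda)$ for all $w\in W_k$.*

**Proof.** Fix $\sigma$, and let $J_t$ be the value of following $\pi$ through time $t$ and $\sigma$ afterwards. Then $J_0=\eta(\sigma)$, $J_T=\eta(\pi)$, and $J_t-J_{t+1}=E_\pi\,g_t^{\sigma,\pi}(x_t,a_t)$. Sum over $t$, then sum over $\sigma=\pi_i$ with weights $w_i$. This gives the identity.

For $g=\sum_i w_i g_t^{\pi_i,\pi}$, coverage gives

$$|E_\pi g|\le\sqrt{CA}\,\|g\|_t\le\Lambda\|g\|_t^2+\frac{CA}{4\Lambda}.$$

Substituting this into the identity proves the second claim. ∎

The second lemma says that a policy is not overrated if its value function is close to a mixture. Coverage plays no part in it.

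For $t\ge1$, let $\mu_t'$ be the law of the state reached from $\mu_{t-1}$ by a uniform action, and put $\mu_0'=\mu_0$. Let $\nu_t$ draw a state from $(\mu_t+\mu_t')/2$ and a uniform action. We view $Q^\pi$ as a vector in

$$\mathcal H=\bigoplus_{t=0}^{T-1}L^2(\nu_t).$$

**Lemma 2.5** *(Explained Policies) Let $w\in W_k$ and $\Delta=\sum_i w_iQ^{\pi_i}-Q^\pi$. Then*

$$F_k(\pi,w)\le\eta(\pi)+\|\Delta\|_{\mathcal H}+8A\Lambda\|\Delta\|_{\mathcal H}^2 .$$

**Proof.** The function $\Delta_0$ is the constant $\sum_i w_i\eta(\pi_i)-\eta(\pi)$. So the first term of (1) is at most $\eta(\pi)+\|\Delta\|_{\mathcal H}$.

Let $\bar r_t(x,a)$ be the mean immediate reward. Every policy $\sigma$ satisfies $Q^\sigma_t(x,a)=\bar r_t(x,a)+E\,Q^\sigma_{t+1}(y,\sigma(y))$. Apply this to each $\pi_i$ and to $\pi$. The weights sum to one, so $\bar r_t$ cancels and

$$\sum_i w_i\,g_t^{\pi_i,\pi}(x,a)=\Delta_t(x,a)-E\,\Delta_{t+1}(y,\pi(y)).$$

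Here $\Delta_T=0$, because $Q_T$ does not depend on the policy. By Jensen's inequality, the squared $\|\cdot\|_t$ norm of the right side is at most

$$2\|\Delta_t\|_t^2+2\,E_{y\sim\mu'_{t+1}}\Delta_{t+1}(y,\pi(y))^2\ \le\ 4\|\Delta_t\|^2_{L^2(\nu_t)}+4A\|\Delta_{t+1}\|^2_{L^2(\nu_{t+1})}.$$

The sum over $t$ is at most $8A\|\Delta\|_{\mathcal H}^2$. ∎

The third lemma says that any long list contains a policy explained by its predecessors.

**Lemma 2.6** *(Few Teachers) Suppose the width is at most $\chi$, and let $\xi>0$ and $K\ge2.1\,\chi T^2/\xi^2$. For any $\pi_0,\dots,\pi_K\in\Pi$ there are $1\le k\le K$ and $w\in W_k$ with*

$$\Big\|\sum_{i<k}w_iQ^{\pi_i}-Q^{\pi_k}\Big\|_{\mathcal H}\le\xi .$$

**Proof.** Put $q_k=Q^{\pi_k}-Q^{\pi_0}$, and suppose the claim fails. Any $c\in\mathbb R^{k-1}$ with $\|c\|_2\le1$ extends to a member of $W_k$ by setting $w_0=1-\sum_i c_i$. So for every $k$ and every $c$, whatever its norm,

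$$\Big\|q_k-\sum_{1\le i<k}c_iq_i\Big\|^2+\xi^2\|c\|_2^2>\xi^2. \tag{3}$$

Let $\Gamma$ be the Gram matrix of $q_1,\dots,q_K$, and let $e_k$ be the standard basis of $\mathbb R^K$. The vectors $(q_k,\xi e_k)$ have Gram matrix $\Gamma+\xi^2I$. By (3), each has squared distance more than $2\xi^2$ from the span of the earlier ones. A Gram determinant is the product of these squared distances, so

$$\ln\det(I+\Gamma/\xi^2)>K\ln2 .$$

Now take the direct sum over $t$ of the maps in Definition 2.3. This gives $q_k=Gv_k$ with $\|G\|_{HS}^2\le\chi T$ and $\|v_k\|^2\le T$. Let $s_j$ be the singular values of the operator with columns $q_1,\dots,q_K$. The trace norm of a product is at most the product of the Hilbert–Schmidt norms, so $\sum_j s_j\le T\sqrt{\chi K}$. Since $\ln(1+z^2)\le z$ for $z\ge0$,

$$\ln\det(I+\Gamma/\xi^2)=\sum_j\ln(1+s_j^2/\xi^2)\le T\sqrt{\chi K}/\xi .$$

Together these give $K<\chi T^2/(\xi\ln2)^2<2.1\,\chi T^2/\xi^2$, a contradiction. ∎

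**To Policy Performance.** We allow step 3 to be solved inexactly.

**Theorem 2.7** *(Reinforcement Learning without a Teacher) Let $\epsilon,\delta\in(0,1)$ and $C,\chi,d\ge1$. Let $\Pi$ have dimension $d$, and let the environment have width at most $\chi$ for $\Pi$. Run the algorithm with*

$$\Lambda=\frac{2CAT}{\epsilon},\qquad K=\Big\lceil\frac{600\,\chi CA^2T^3}{\epsilon^2}\Big\rceil,\qquad n=\tilde O\Big(\frac{A^4K^2\Lambda^2T^2\,(d+\ln(1/\delta))}{\epsilon^2}\Big).$$

*Suppose each $\pi_k$ maximizes $\hat S_k$ to within $\gamma$. Then with probability at least $1-\delta$, for every $C$-covered $\pi\in\Pi$,*

$$\rho(\hat\pi)\le\rho(\pi)+\gamma+\epsilon .$$

*The number of episodes is $\tilde O\big(\chi^4C^6A^{14}T^{17}(d+\ln(1/\delta))/\epsilon^{12}\big)$.*

**Proof.** We use the following standard consequence of Massart's lemma and McDiarmid's inequality (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Suppose a class of functions is bounded by $B$ and takes at most $M$ distinct vectors of values on any $n$ points. Then with probability $1-\delta'$, all of its means over $n$ independent draws are within $O(B\sqrt{\ln(2M/\delta')/n})$ of their expectations.

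Each batch of examples is drawn after its two teachers are fixed. On a batch, $Z(\pi)$ depends on $\pi$ only through $2n$ indicators of the form $\mathbf 1[\pi(y)=b]$. Sauer's lemma gives $M\le(2n+1)^d$, and $|Z|\le A^2$.

Put $\alpha=\epsilon/(144K\Lambda T)$. Apply the bound to each of the at most $TK^2$ batches, and Hoeffding's inequality to the $K+1$ value estimates. By (2) and a union bound, $n$ of the stated order makes every estimate accurate to within $\alpha$, for all $\pi\in\Pi$ at once, with probability $1-\delta$. Assume this event.

Every $w\in W_k$ has $\|w\|_1\le3\sqrt K$. Hence, uniformly in $k$, $\pi$ and $w$,

$$|\hat F_k(\pi,w)-F_k(\pi,w)|\le3\sqrt K\alpha+9K\Lambda T\alpha\le\epsilon/8. \tag{4}$$

Let $\pi\in\Pi$ be $C$-covered. Since $CAT/(4\Lambda)=\epsilon/8$, Lemma 2.4 and (4) give, in every round,

$$\hat S_k(\pi_k)\ge\hat S_k(\pi)-\gamma\ge\eta(\pi)-\gamma-\epsilon/4 .$$

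Take $\xi=\epsilon/(16A\sqrt{CT})$. Then $\xi\le\epsilon/16$, $8A\Lambda\xi^2=\epsilon/16$, and $K\ge2.1\,\chi T^2/\xi^2$. In the round $k$ supplied by Lemma 2.6, Lemma 2.5 and (4) give

$$\hat S_k(\pi_k)\le\eta(\pi_k)+\epsilon/4 .$$

So $\eta(\pi_k)\ge\eta(\pi)-\gamma-\epsilon/2$. Choosing the output by estimated value loses at most $2\alpha\le\epsilon/2$. ∎

The theorem has two immediate consequences when step 3 is solved exactly:

1. If $\Pi$ contains a covered optimal policy, the output is $\epsilon$-optimal. The class need not represent the best response to any other policy.
2. In general, $\rho(\pi)$ is the sum of the regrets of $\pi$ on the problems of Langford and Zadrozny (their Lemma 2.3). The output therefore matches any covered policy in $\Pi$ that could have been trained with an optimal teacher.

## 3. Why Width Is Needed

We now give the learner stronger access. A *call* either draws a state from the start distribution or from some $\mu_t$, or applies an action to any state returned earlier and gets a fresh reward and next state.

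**Theorem 3.1** *(Coverage Is Not Enough) For every sufficiently large $\ell$ there are families of MDPs with three actions, each with a class $\Pi$ of $N=\lfloor e^{\ell/9}\rfloor$ policies, as follows. In each MDP, every policy, in $\Pi$ or not, satisfies $\Pr_\pi(x_t=x)\le24\mu_t(x)$.*

*(a) With $T=\ell^2(\ell+1)$, some member of $\Pi$ is optimal at every state. Any algorithm that makes at most $2^{\ell/11}$ calls and outputs an arbitrary policy has expected regret at least $1/4$ on some MDP in the family.*

*(b) With $T=\ell+1$, some member of $\Pi$ has regret zero. The same lower bound holds for algorithms that output a member of $\Pi$.*

These environments have width at most $N$ by Proposition A.1. Since $2^{\ell/11}\ge\sqrt N$, a polynomial dependence on the width is unavoidable.

### 3.1. The Construction

Each state displays a *pattern* $u\in\{0,1,2\}^N$, and policy $i$ plays $u_i$. One index $\theta$ is special. A state also contains the following hidden parts:

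- a position $s\in\{0,1,2\}$;
- a marker $m_i\in\{0,1,2\}$ for each policy, with $z_i=\mathbf 1[m_i=s]$;
- a key $\kappa\in\{0,1\}$;
- a status, which is *pure*, *open*, *failed* or *dead*;
- a tag, drawn afresh and uniformly from a very large finite set.

**Blocks.** A block has $\ell$ mixing steps followed by a gate. At its start, $s$ and the markers are independent and uniform, and $\kappa=z_\theta$.

At a mixing step, $u$ is uniform and independent of everything else. Action $a$ sets the new position to $a$. Marker $i$ moves to $u_i$ if $m_i=s$. Otherwise it moves to one of the two values other than $u_i$, chosen by a fresh fair coin. Therefore:

- If $a=u_i$, then $z_i$ is unchanged.
- If $a\ne u_i$, then $z_i=1$ becomes $0$, and $z_i=0$ becomes a fair coin.

At the gate, the pattern is $u=z$, and the gate is *passed* if $a=\kappa$. Following policy $\theta$ through a block thus passes its gate.

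**Stages.** There are $\ell$ stages, each consisting of $\ell$ blocks. The status starts as pure. At any step, pure becomes open if $a\ne u_\theta$. After that update, pure or open becomes failed if the step is a gate that is not passed. After the last gate of stage $k$, we apply this table.

| Status | Reward | Status in the next stage |
|---|---|---|
| pure | $2^{-k-1}$ | pure |
| open | $2^{-k-1}$ | dead |
| failed | $0$ | pure |
| dead | $0$ | dead |

If the last stage ends with next status pure, a bonus of $1/2$ is paid with probability $2^{-\ell}$. Rewards sum to at most 1. We include pure states only when $\kappa=z_\theta$, which the dynamics preserve.

The use of geometrically shrinking rewards to make a hard instance realizable is adapted from Li (2026). The markers are what defeat the simulator.

**Realizability.** In stage $k$, let $V$ equal $2^{-k}$ at pure states, $2^{-k-1}$ at open and failed states, and $0$ at dead states. At a state that is not pure, every action has expected reward plus next value equal to $V$. At a pure state this sum is $2^{-k}$ for the action $u_\theta$ and $2^{-k-1}$ for the others. So $V$ is the optimal value function, policy $\theta$ is optimal everywhere, and $\eta(\pi^*)=1/2$.

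**Restarts.** Under $\mu_t$, the position, markers, key, status and tag are independent and uniform, except that pure is replaced by open when $\kappa\ne z_\theta$. The pattern is drawn as described above.

Consider any policy. Given the position and markers at a mixing step, the next markers are determined by the uniform pattern and fresh coins. They are uniform, and do not depend on the action. Hence the markers, the tag and (at mixing steps) the pattern are always jointly uniform. If each of their joint values has probability $p$, then each state has probability at most $p$ under the policy and at least $p/(3\cdot2\cdot4)$ under $\mu_t$. This proves the coverage claim.

**Names.** We hide the parts other than $(t,u)$ by random naming, as in Sekhari et al. (2021). For each $(t,u)$, a uniformly random bijection assigns names to the possible hidden parts, whose number does not depend on $\theta$. The learner sees $(t,u,\text{name})$, which determines the state.

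With enough tags, all tags drawn in a run are distinct with probability $1-o(1)$. The names then carry no information and could be generated by the learner. So we may assume that it sees only times, patterns and rewards.

### 3.2. Proof of Theorem 3.1

For part (a), append one test episode of the output policy to the run. The total number of calls is at most $n=\lfloor2^{\ell/10}\rfloor$. The calls form a forest, whose roots are start draws and restart draws. Say that a path *enters* a block or stage if it reaches its first step by a transition or a start draw.

**A reference process.** We change the process in two ways.

1. The key of each entered block is an independent Bernoulli$(1/3)$ bit.
2. The reward of a stage is paid only on a path that was restarted within that stage with status pure or open, and has passed every gate since. No other reward is paid.

A restart is pure or open with probability $1/2$, independently of its other parts. So the reference process does not depend on $\theta$, and its test episode earns nothing.

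**The coupling.** Run the learner in the reference process and choose $\theta$ uniformly. We build a run of the true process using the same keys, mixing patterns, restart draws, and bits $z_i$ for $i\ne\theta$.

The true process has its own bit $\tilde z_\theta$. At a restart it equals $z_\theta$. On entering a block it equals $\kappa$, which gives the correct joint law. Along a mixing transition it copies $z_\theta$ if the two agreed at the parent, and otherwise it moves using private fair coins.

The learner sees the same thing in both runs unless one of three events occurs.

*Event 1: a bonus coin comes up.* This has probability at most $n2^{-\ell}$.

*Event 2: some path enters a stage and passes all its gates.* In the reference process, the keys of entered stages affect nothing the learner sees. Given the learner's actions, they are therefore still independent Bernoulli$(1/3)$ bits. A path passes $\ell$ such gates with probability at most $(2/3)^\ell$. The event has probability at most $n(2/3)^\ell$.

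*Event 3: $\tilde z_\theta\ne z_\theta$ at some gate.* Such a gate ends a path through all $\ell$ mixing steps of an entered block. Say that the path *follows* $i$ if $a\ne u_i$ at no more than $\ell/3$ of those steps.

We first show that few policies are followed. Draw a uniform pattern for each call in advance. Fix $\ell$ distinct calls and an action for each. By Hoeffding's inequality, each $i$ is followed with probability at most $e^{-2\ell/9}$, independently over $i$. The chance that at least $18\ell$ indices are followed is at most

$$(Ne^{-2\ell/9})^{18\ell}\le e^{-2\ell^2}.$$

There are at most $(3n)^\ell\le e^{\ell^2}$ choices of calls and actions. So, however the learner adapts, some path follows $\theta$ with probability at most $e^{-\ell^2}+18\ell n/N$.

Now condition on $\theta$ and the entire reference run, and take a path that does not follow $\theta$. A step with $a=u_\theta$ changes neither bit. If the bits differ, a step with $a\ne u_\theta$ sends the one equal to 1 to 0. They remain different only if the other bit's coin shows 1, in which case they swap values.

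To remain different along the whole path, $\tilde z_\theta$ must therefore win a private coin toss at every second such step. This has probability at most $2^{1-\ell/6}$. In total, Event 3 has probability at most

$$e^{-\ell^2}+18\ell n/N+2n\,2^{-\ell/6}.$$

All three bounds tend to zero. The test episode of the true process thus has expected reward $o(1)$, averaged over $\theta$ and the naming. Some fixed choice of these does no better than the average. Since $\eta(\pi^*)=1/2$, part (a) follows.

For part (b), use one block, omit the status, and pay 1 for passing the gate. The coverage argument now gives the constant 6. Policy $\theta$ has value 1, and every other policy has value $\Pr(z_i=z_\theta)=5/9$. Let the reference process use independent keys and the same reward rule. The two runs agree unless Event 3 occurs, and our bound on that event still applies. So the learner outputs $\theta$ with probability at most $1/N+o(1)$, and its expected regret is $4/9-o(1)$. ∎

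## 4. Discussion

Langford and Zadrozny identified classification problems that suffice for reinforcement learning, and left open how to get their labels at reasonable cost. In environments of small width, a restart distribution and a second episode provide enough information to replace those labels. The learner never fits a value function from observations. It measures the few that it needs by running its own policies.

Theorem 2.7 falls short of an efficient reduction to a classifier learner, because step 3 couples the $T$ classifiers. Some such obstacle is unavoidable when the output must lie in $\Pi$ (compare Papadimitriou & Tsitsiklis, 1987). Let the start state be a random clause of a formula with $m$ clauses. Let action $t$ set variable $t$, let the state record the clause and whether it is satisfied, and pay 1 at the end if it is. With constant classifiers and uniform restarts we have $d=1$ and $C,\chi\le2m$. Classification is trivial here, yet reaching accuracy $1/(2m)$ decides satisfiability.

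Two quantitative questions remain. The exponents in Theorem 2.7 are far from practical, and we have not optimized them. The states in Theorem 3.1 display $N$ features, so that theorem does not exclude a bound that is polynomial in the length of a state's description.

## Appendix

### A. Width and coverage in standard models

Write $P_t(y\mid x,a)$ for the transition kernel at time $t$.

**Proposition A.1** *The width is at most $\chi$ if, for each $t<T$, one of the following holds.*

1. *There is a distribution $\lambda$ with $P_t(y\mid x,a)\le\chi\lambda(y)$ for all $x,a,y$.*
2. *The kernel $P_t$ has rank at most $\chi$.*
3. *The functions $Q_t^\pi$ with $\pi\in\Pi$ span a space of dimension at most $\chi$.*

**Proof.** Fix $\nu$, and let $\nu'$ be the law of the next state. Let $G:L^2(\nu')\to L^2(\nu)$ be the conditional expectation. Then $Q_t^\pi-Q_t^{\pi'}=Gv$, where

$$v(y)=Q_{t+1}^\pi(y,\pi(y))-Q_{t+1}^{\pi'}(y,\pi'(y))\in[-1,1].$$

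In case 1,

$$\|G\|_{HS}^2=\sum_{y:\,\nu'(y)>0}\frac{E_\nu\,P_t(y\mid x,a)^2}{\nu'(y)}\le\sum_y\chi\lambda(y)=\chi .$$

In case 2, $G$ has at most $\chi$ nonzero singular values, and each is at most 1 by Jensen's inequality. In case 3, take $G$ instead to be the inclusion of the span into $L^2(\nu)$. ∎

Case 1 is known as pushforward coverability. Case 2 includes Block MDPs with $\chi$ latent states. Case 3 includes value functions that are linear in unknown features.

Case 3 also applies when there is no Markov state other than the history. Suppose the process has a linear predictive state representation of dimension $r$, with rewards counted among the observations. Every POMDP with $r$ hidden states is an example. Suppose also that the classifiers in $\Pi$ read only the current observation.

For each action $a$, both $Q_t^\pi(\cdot,a)$ and $g_t^{\sigma,\pi}(\cdot,a)$ are then linear in the predictive state. So the width is at most $rA$. At each time there are also at most $r$ histories $h_j$ whose predictive states generate all others with coefficients in $[-2,2]$. To find them, work in the span of the predictive states and choose a basis whose absolute determinant is at least half the supremum. Cramer's rule bounds the coefficients (Awerbuch & Kleinberg, 2008).

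If $\mu_t$ is uniform on these histories, then every $g$ in Definition 2.2 satisfies, at every history $h$,

$$g(h,a)^2\le4r\sum_j g(h_j,a)^2\le4r^2A\,\|g\|_t^2 .$$

Thus the ability to restart from $r$ suitable histories at each time makes every policy in $\Pi$ covered with $C=4r^2$, and Theorem 2.7 applies.
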